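# LOCAL TASK COMPLETION: HOW MUCH OF THE LATENT SPACE MUST BE LABELED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Task responses can remove latent mixing that environmental variation leaves behind. The Task-Completed Identifiability theorem proves this when responses are available everywhere and its Task-Relevant Rank Condition (TRC) holds on a dense set. We reduce both requirements, for smooth true models and arbitrary $C^2$ alternatives. Suppose that the environmental contrasts embed a group of factors containing the relevant ones. We prove that labels satisfying TRC on an *arbitrarily small box* in these factors, and dense in the remaining factors, identify the relevant factors on the *entire* latent space. The result covers compact analytic factors. Under a non-flatness condition, it also covers scalar factors and vector factors with their own contrasts. A lower bound shows that coverage of the remaining factors cannot be weakened in general. For exponentially tilted sources with logistic-type tails, one unlabeled ball in one unmodulated nuisance factor permits arbitrarily large mixing, whatever the number of tasks. With complete labels, TRC at a *single point* suffices in every factor dimension, provided that nuisance factors are unmodulated and first derivatives have full rank everywhere on the other factors. Both positive results come from a unique continuation principle driven by independence.

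## 1 INTRODUCTION

Unlabeled data often cover a much wider range than labeled data. Images may be collected at all positions and under many lighting conditions, while annotators see only objects near the center. If those annotations separate position from color, it is natural to ask whether the two remain separated far from the center.

Anonymous (2027) introduce Task-Completed Identifiability (TCI), in which environments and additive task responses jointly identify the task-relevant factors. Their proof follows the mixed-derivative method of Hyvärinen et al. (2019) and excludes mixing one point at a time. It therefore needs labels and TRC on a dense set, and they leave missing responses to future work. Existing local-to-global arguments start from disentanglement near every point of the support (Lachapelle et al., 2023; Matthes et al., 2026), or continue local information by requiring analytic mixing (Manring & Huang, 2026).

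We show that disentanglement can propagate out of a single small region without any analyticity of the alternative model. The additional ingredient is the change-of-variables identity for the reference density, which the contrast method discards. The resulting coverage rule is asymmetric. Labels may see almost none of the range of the relevant factors, but they may have to see the whole range of a factor that no task uses.

**Contributions.** **(i)** We give conditions under which labels on one small box in the factors embedded by the environment yield global identification (Theorem 1). **(ii)** Under a first-order rank condition and with unmodulated nuisance factors, we replace dense TRC by TRC at one point (Theorem 2). **(iii)** We prove a coverage lower bound (Theorem 3), which determines exactly which boxes suffice for a class of tilted models (Corollary 1). Two further examples show the roles of first-order rank and independence (Proposition 2).

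## 2 PROBLEM SETUP

### 2.1 Generative Model and Partial Labels

We use the admissible models of TCI (Anonymous, 2027, Assumptions 1–4), with finitely many environments $u_0,\dots,u_q$ of positive probability. The latent space $\mathcal S=\prod_{j=1}^d\mathcal S_j$ is a product of connected boundaryless $m$-manifolds, and

$$p(s\mid u)=\prod_j p_j(s_j\mid u)>0,\qquad X=F(S)+\varepsilon,\qquad \eta_\tau(s)=b_\tau+\sum_j r_{\tau j}(s_j).$$

Here $F$ is a proper $C^2$ embedding. The noise is independent, has a known law, and has a characteristic function that is nonzero on a dense set. Given $S$, the response $Y_\tau$ is independent of $U$ and follows a fixed minimal regular exponential family with natural parameter $\eta_\tau(S)$. We write $I_\tau=\{j:r_{\tau j}\text{ is nonconstant}\}$, $I_*=\bigcup_\tau I_\tau$, and $\mu=\bigotimes_j\mu_j$ for the latent law under $u_0$.

The factor spaces, densities and task functions of the true model are $C^\infty$. Alternatives, marked by hats, have the same $d$ and $m$ and need only be $C^2$.

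Given all other variables, a sample is labeled with probability $e(S)$. The *labeled region* $\Omega=\{e>0\}$ is assumed open. Let $\widetilde Y_\tau$ equal $Y_\tau$ on labeled samples and a missing-value symbol otherwise. An alternative may use any labeling function $\widehat e$. It is *equivalent* to the true model if it reproduces $P(X,U)$ and every $P(X,U,\widetilde Y_\tau)$.

For an equivalent alternative, $G=F^{-1}\circ\widehat F$ is a $C^2$ diffeomorphism (Appendix A). A set $I$ of factors is *identified* if every equivalent alternative admits an injection $\pi:I\to[d]$ and $C^2$ diffeomorphisms $\rho_j$ with

$$G_j(\widehat s)=\rho_j(\widehat s_{\pi(j)})\qquad\text{for all } j\in I \text{ and all }\widehat s.\tag{1}$$

### 2.2 Contrasts, Resolved Factors, and Flat Directions

Let $\Psi_A(s)=(\log p(s\mid u_r)/p(s\mid u_0))_{r=1}^q$ be the environmental contrasts, and stack them with the natural parameters:

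$$\Psi=(\Psi_A,(\eta_\tau)_\tau)=\text{const}+\sum_j\psi_j(s_j).$$

The matrix $W(s)$ contains the $h=m+m(m+1)/2$ first- and second-derivative columns of each signature $\psi_j$. TRC is the case $I=I_*$ of

$$\operatorname{rank}W(s)-\operatorname{rank}W_{[d]\setminus I}(s)=h|I|.\tag{2}$$

**Definition 1 (Resolved factors).** A set $K\subseteq[d]$ is *resolved* if some linear image $\Phi=\Lambda\Psi_A$ depends only on $s_K$ and is an injective immersion on $\mathcal S_K=\prod_{k\in K}\mathcal S_k$. A factor $j\in K$ has *its own contrasts* if some linear image of $\Phi$ is an immersion of $s_j$ that does not depend on the other factors. We write $\mathcal S_0$ for the product of the factors outside $K$.

Resolved factors need not be identified by the environment. Isotropic Gaussian factors with shifting means can be rotated. Two Gamma factors with varying shapes and a common rate can be replaced by their sum and proportion (Lukacs, 1955).

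**Definition 2 (Flat direction).** A *flat direction* on an open set $O\subseteq\mathcal S_K$ is a vector field $Y$ on $O$ such that $D\Phi\,Y$ is a nonzero constant and $Y(\operatorname{div}Y)\equiv0$. The divergence is taken with respect to $\mu_K$.

When $\Phi(s)=s$, this means that the log-density is affine along a fixed direction throughout $O$.

## 3 IDENTIFICATION FROM LOCAL INFORMATION

### 3.1 Labels on a Small Box

**Theorem 1 (Local task completion).** *Let $K\supseteq I_*$ be resolved, and let $O=\prod_{k\in K}O_k$ be a product of nonempty connected open sets. Suppose that the labeled region, and the set where TRC holds, are each dense in $O\times\mathcal S_0$. Assume one of the following:*

*(a) $m=1$, and $O$ has no flat direction;*

*(b) every relevant factor has its own contrasts, and $O$ has no flat direction;*

*(c) $\mathcal S_K$ is compact, and its factors and $\Phi$ are real analytic.*

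*Then $I_*$ is identified. Moreover, at every latent state, changing only candidate factor $\pi(j)$ preserves all resolved factors other than $j$.*

The box $O$ may be arbitrarily small and may lie anywhere. If all factors are resolved, any open ball of labels on which TRC holds will do, subject to (a), (b) or (c). Non-flatness is automatic for many standard families.

**Proposition 1 (Absence of flat directions).** *If $\mathcal S_K$, $\mu_K$ and $\Phi$ are real analytic and $\Phi$ is proper, then no nonempty open set has a flat direction.*

**Why a small box is enough.** Inside the box, TRC aligns a candidate factor with a true one. Now move that candidate factor out of the box while the other resolved factors range over their part of it. Any deviation of its environmental signature must preserve both the contrast manifold and the product form of the density. Together, these constraints bound the derivative of the deviation by the deviation itself, so a deviation that starts at zero stays zero. This recovers the whole factor and its law. Canceling that law from the law of $\Phi(S)$ then removes the restriction on the other factors. The details are in Appendix B.

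### 3.2 TRC at One Point

**Theorem 2 (One-point rank condition).** *Let every sample be labeled, and let $K$ be the set of factors with nonconstant signature. Suppose that $\operatorname{rank}D\Psi=m|K|$ everywhere and $\operatorname{rank}W=h|K|$ at one point. Then $K$ is identified, and $\widehat I_\tau=\pi(I_\tau)$ for every task.*

When $K=I_*$, the second hypothesis is TRC at one point. The theorem holds for every $m$ and needs neither injectivity of $\Psi$ nor a non-flatness assumption. With no tasks and $m=1$, it reduces the second-order variability condition of Hyvärinen et al. (2019) from every point to one point, retaining only its first-order part elsewhere. The gain is for non-analytic signatures, such as localized interventions or heads with linear pieces.

## 4 LIMITS OF LOCAL COMPLETION

### 4.1 Coverage of Nuisance Factors

Theorem 1 asks for dense labels in the unresolved factors, although no task depends on them. This requirement is necessary in general.

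**Theorem 3 (Coverage lower bound).** *Let $j$ be a factor on $\mathbb R^m$ with $p_j(s_j\mid u)\propto p(s_j)e^{\lambda(u)^\top s_j}$ and $\lambda(u_0)=0$, where $\log p$ has bounded first and second derivatives. Let $k\notin I_*$ be uniform on $(0,1)^m$ in every environment. Suppose that the projection of $\Omega$ to factor $k$ is not dense.*

*Then for every $M>0$ there is an equivalent alternative in which $G_j$ depends on two candidate factors, and changing one of them alone can move $S_j$ by distance $M$. This holds for all tasks and for any number of environments.*

The labeled region in Theorem 3 can have probability arbitrarily close to one and can contain every value of every other factor. After reparameterization, the uniform nuisance includes Gaussian nuisance factors.

**Corollary 1 (Exact coverage rule).** *Let each factor in $K$ be tilted as factor $j$ in Theorem 3, with a real-analytic reference density, such as a product of logistic densities. Let $\Psi_A$ be injective on $\mathcal S_K$, and let all other factors be uniform on $(0,1)^m$ in every environment. Assume $\varnothing\ne I_*\subseteq K$ and TRC on a dense set. Then a nonempty open labeled box $\prod_k\Omega_k$ identifies $I_*$ if and only if $\Omega_k$ is dense for every $k\notin K$.*

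*Proof.* On $\mathcal S_K$, the map $\Phi=\Psi_A$ is affine and injective. It is therefore proper and gives each factor its own contrasts. Sufficiency follows from Proposition 1 and Theorem 1(b), and necessity from Theorem 3. □

### 4.2 The Roles of Rank and Independence

**Proposition 2 (Two obstructions).**

*(i) Let $m=1$ and $(S_1,S_2)\mid u\sim\mathcal N(0,v(u)I_2)$. If $\Omega$ misses a shell $\{r_1<s_1^2+s_2^2<r_2\}$ with $0<r_1<r_2$, then $S_1$ is not identified, whatever the tasks.*

*(ii) There is an additive injective immersion $\Psi:\mathbb R^2\to\mathbb R^4$ with $\operatorname{rank}W=4$ on an open set, and a diffeomorphism $G$ that is not factor-wise, such that $\Psi\circ G$ is additive.*

Part (i) shows that Theorem 1 fails when the environmental contrasts are one rank short of an immersion. The default environment in the scalar experiments of Anonymous (2027) has this form. Part (ii) shows that Theorem 2 cannot be deduced from the contrast identity alone, on which the TCI proof rests.

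## 5 DISCUSSION AND CONCLUSION

Under our conditions, tasks only have to select the correct factorization in one place. The environment and the independence of the factors then carry that choice across the latent space. An unmodulated nuisance factor can interrupt this propagation, so labels must in general cover it.

**Limitations.** These are population results, and they retain the known-noise and equal-dimension assumptions of TCI. Theorem 1 identifies factors, but not the task functions at unlabeled factor values. We do not know whether non-flatness is necessary. We also do not know whether Theorem 1 holds for all noncompact vector factors without their own contrasts. The construction for Theorem 3 cannot apply to a Gaussian $p$, by Cramér's decomposition theorem (Linnik & Ostrovskii, 1977).

**Future work.** A quantitative continuation estimate would show how recovery error grows with distance from the labeled box.

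## REFERENCES

Anonymous. Task-completed identifiability: Recovering task-relevant factors for selective use. Under review at ICLR, 2027.

S. Buchholz, M. Besserve, and B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12(3), 1999.

A. Hyvärinen, H. Sasaki, and R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

S. Lachapelle, D. Mahajan, I. Mitliagkas, and S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

Yu. V. Linnik and I. V. Ostrovskii. *Decomposition of Random Variables and Vectors*. AMS, 1977.

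E. Lukacs. A characterization of the gamma distribution. *Annals of Mathematical Statistics*, 26, 1955.

I. Manring and K. Huang. Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.

S. Matthes, Z. Han, and H. Shen. Mechanistic independence: A principle for identifiable disentangled representations. *ICLR*, 2026.

M. Rosenblatt. Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23, 1952.

S. Yi, Y. Lu, C. Squires, and P. Ravikumar. Concept modulation models: A unified framework for identifiability and extrapolation. arXiv:2606.18509, 2026.

## A OBSERVATIONAL EQUIVALENCE AND LOCAL IDENTIFICATION

The two lemmas in this appendix are local forms of arguments in Anonymous (2027).

**Lemma 1 (Transport).** *For an equivalent alternative, $G$ is a $C^2$ diffeomorphism that carries each candidate environment law to the true one. Moreover, $\widehat\Psi_A=\Psi_A\circ G$ everywhere, and $\widehat\Psi=\Psi\circ G$ on the closure of $G^{-1}(\Omega)$.*

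*Proof.* Lemma 1(ii) of Anonymous (2027) gives the first sentence from equality of $P(X,U)$. The Jacobian cancels in density ratios, which gives the identity for $\Psi_A$.

Their Lemma 1(i) states that $P(X,C)$ determines $P(F(S),C)$ whenever the noise is independent of $(F(S),C)$. Take $C=\widetilde Y_\tau$. Then $\widehat e=e\circ G$ almost everywhere, and the response laws agree almost everywhere on $G^{-1}(\Omega)$. Minimality gives $\widehat\eta_\tau=\eta_\tau\circ G$ almost everywhere on that open set. Continuity extends this to its closure. □

**Lemma 2 (Identification on a box).** *Let $O$ be a connected open box in $\mathcal S_K$, and let $I\subseteq K$. Suppose that $\widehat\Psi=\Psi\circ G$ on $G^{-1}(O\times\mathcal S_0)$, and that (2) holds on a dense subset of $O\times\mathcal S_0$. Then there are an injection $\pi:I\to[d]$ and $C^2$ maps $\sigma_j$ with*

$$(G^{-1}(s))_{\pi(j)}=\sigma_j(s_j)\qquad(j\in I,\ s\in O\times\mathcal S_0).\tag{3}$$

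*Proof.* Let $v,v'$ be tangent to different candidate factors. Additivity of $\widehat\Psi$ gives

$$0=\sum_k\bigl(D\psi_k\,D^2G_k[v,v']+D^2\psi_k[DG_kv,DG_kv']\bigr).$$

By (2) and continuity, the symmetric product of $DG_jv$ and $DG_jv'$ vanishes for $j\in I$. One of these two vectors is therefore zero.

Since $DG$ is invertible, exactly one $m\times m$ block of $DG_j$ is nonzero, and that block is invertible. Its index $\pi(j)$ is constant by connectedness, and $\pi$ is injective by invertibility of $DG$. Hence $(G^{-1})_{\pi(j)}$ has zero derivative along the connected sets $\{s_j=\text{const}\}$ in $O\times\mathcal S_0$. □

## B PROOFS OF THE IDENTIFICATION RESULTS

In Appendices B.1–B.3, $\Phi$ is any smooth additive immersion of $\mathcal S_K$ into a Euclidean space such that $\Phi\circ G$ is additive on the whole candidate space. Fix $j\in K$ and write

$$A=\mathcal S_j,\qquad B=\mathcal S_{K\setminus\{j\}},\qquad V=\prod_{k\in K\setminus\{j\}}O_k,\qquad \Phi(a,b)=\varphi(a)+\chi(b).$$

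The space $B$ may be a point. We repeatedly use *uniqueness of lifts*: if two continuous maps from a connected space have the same composition with an immersion and agree at one point, they agree everywhere.

### B.1 Unique Continuation

Let $E_a=\operatorname{im}D\varphi(a)$, and define

$$C=\bigcap_{b\in V}\operatorname{im}D\chi(b),\qquad Z_a=\bigcap_{b\in V}\bigl(E_a\oplus\operatorname{im}D\chi(b)\bigr).$$

Each $z\in Z_a$ has a unique decomposition

$$z=D\varphi(a)\,\xi_z(b)+D\chi(b)\,Y_z(b),\qquad b\in V.\tag{4}$$

Thus $\xi_z$ is constant exactly when $z\in E_a\oplus C$. For a linear map $P:T_aA\to Z_a$, let $\xi_P(b)$ be the endomorphism $v\mapsto\xi_{Pv}(b)$.

For $c\in C$, put $\delta_c=\operatorname{div}_{\mu_B}Y_c$. The local flow $b_t$ of $Y_c$ satisfies

$$\chi(b_t)=\chi(b)+tc.\tag{5}$$

Differentiating in $b$ shows that this flow preserves $\operatorname{im}D\chi$. Consequently, every $\xi_z$ is constant along it.

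We use two conditions.

**(N)** If $c\in C$ and $Y_c\delta_c\equiv0$ on $V$, then $c=0$.

**(T)** For every $a\in A$ and every linear $P:T_aA\to Z_a$, if $\operatorname{tr}\xi_P$ is constant on $V$, then so is $\xi_P$.

**Lemma 3 (Continuation).** *Assume (N) and (T). Let $\widehat A$ be a connected $m$-manifold, and let $\Gamma:\widehat A\times V\to A\times B$ be a $C^2$ local diffeomorphism such that*

$$\Phi(\Gamma(\widehat a,b))=\alpha(\widehat a)+\chi(b),\qquad \Gamma^*(\mu_A\otimes\mu_B)=\nu\otimes\mu_B\tag{6}$$

*for a map $\alpha$ and a positive continuous density $\nu$. Suppose that, for some pair $(\widehat a_0,a_0)$,*

$$\Gamma(\widehat a_0,b)=(a_0,b)\ \text{ for all }b\in V,\qquad \operatorname{im}D\alpha(\widehat a_0)\subseteq E_{a_0}\oplus C.\tag{7}$$

*Then there is a map $\rho:\widehat A\to A$ with $\Gamma(\widehat a,b)=(\rho(\widehat a),b)$ everywhere and $\alpha=\varphi\circ\rho$.*

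*Proof.* The set of $\widehat a_0$ satisfying (7) for some $a_0$ is nonempty and closed. It suffices to show that it is open. Fix such a pair.

**Step 1: Coordinates for the deviation.** Put $E=E_{a_0}$ and choose a complement $L$ of $E\oplus C$. Let $\Pi$ project onto $E$ along $C\oplus L$. Since $\Phi\circ\Gamma$ is an immersion, $D\alpha(\widehat a_0)$ is injective and its image meets $C$ only at zero. Thus $\Pi\varphi$ and $\Pi\alpha$ are charts near $a_0$ and $\widehat a_0$. Denote both coordinates by $x$ and their common base value by $x_0$. Then

$$\alpha(x)=\varphi(x)+c(x)+w(x),\qquad c(x)\in C,\quad w(x)\in L.$$

By (6) and (7), the quantities $c$, $w$ and $Dw$ vanish at $x_0$.

**Step 2: Equations that do not involve $Dc$.** Fix $b\in V$. The map $\Phi$ embeds a neighborhood of $(a_0,b)$ onto a submanifold, which near $\Phi(a_0,b)$ is the zero set of a submersion $g_b$. In codimension zero, $g_b$ has no components.

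Let the columns of $T_b$ be the images under $D\chi(b)$ of a basis of unit $\mu_B$-volume. Choose a smooth ambient differential form $\omega_b$ whose pullback by $\Phi$ is locally the volume form of $\mu_A\otimes\mu_B$. Fix its sign so that it is positive on $[D\varphi(x_0),T_b]$.

For $(x,c,w,P)\in E\times C\times L\times\operatorname{Hom}(E,L)$ near $(x_0,0,0,0)$, put $y=\varphi(x)+c+w+\chi(b)$ and

$$H_b=Dg_b(y)\,(D\varphi(x)+P),\qquad J_b=\log\omega_b(y)[D\varphi(x)+P,\,T_b].$$

At $(x,0,0,0)$ we have $H_b=0$, and $J_b$ is the log-density of $\mu_A$ at $x$.

At $(x,c(x),w(x),Dw(x))$ we have $y=\Phi(\Gamma(x,b))$, and the columns of $D\alpha(x)$ and $T_b$ are tangent to the submanifold at $y$. The columns of $Dc(x)$ lie in $\operatorname{col}T_b$. Omitting them therefore changes neither tangency nor the value of the alternating form. Hence $H_b=0$ and, by (6), $J_b=\log\nu(x)$.

Fix $b_1\in V$. We have shown that, for each $b$, both arguments solve

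$$H_b=0,\qquad J_b-J_{b_1}=0\tag{8}$$

for $x$ near $x_0$.

**Step 3: The linearization in $(c,P)$ is injective.** Differentiate at $(x_0,0,0,0)$. By (5), replacing $c=0$ by $tc$ moves $y$ to $\Phi(a_0,b_t)$. The columns of $D\varphi(x_0)$ remain tangent there, so $H_b$ remains zero. The columns of $T_b$ are the images under $D\chi(b_t)$ of the basis transported by the flow. Thus $J_b$ changes by the log-Jacobian of that flow, whose derivative at $t=0$ is $\delta_c(b)$.

The derivative of $H_b$ in $P$ is $Dg_b\,P$. A kernel element of the linearized equations for all $b\in V$ therefore has $\operatorname{im}P\subseteq Z_{a_0}$. For such $P$, the derivative of $J_b$ in $P$ is $\operatorname{tr}\xi_P(b)$. The remaining equations say that

$$\operatorname{tr}\xi_P+\delta_c\quad\text{is constant on }V.$$

Applying $Y_c$ gives $Y_c\delta_c=0$, so $c=0$ by (N). Condition (T) then gives $\operatorname{im}P\subseteq(E\oplus C)\cap L=\{0\}$.

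**Step 4: A differential inequality.** The space of pairs $(c,P)$ is finite-dimensional, so finitely many values of $b$ already make the linearization injective. Stack their equations (8) into a smooth map $\mathcal F$. Since $\mathcal F(x,0,0,0)=0$, the mean value formula gives constants $\kappa_1,\kappa_2>0$ such that

$$|\mathcal F(x,c,w,P)|\ge\kappa_1(|c|+|P|)-\kappa_2|w|$$

near the base point. On a ball around $x_0$, it follows that

$$|c(x)|+|Dw(x)|\le(\kappa_2/\kappa_1)\,|w(x)|.$$

Grönwall's inequality along rays from $x_0$ gives $w=0$, and then $c=0$. Thus $\alpha=\varphi$ on this ball. For every $b\in V$, uniqueness of lifts gives $\Gamma(x,b)=(x,b)$ there. Condition (7) therefore holds on the ball. □

### B.2 Verification of the Continuation Conditions

**Lemma 4.** *Conditions (N) and (T) hold in each case of Theorem 1 for $j\in I_*$. They also hold if the first- and second-derivative columns of the summands of $\chi$ are jointly independent at some $b_0\in V$.*

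*Proof.* **Cases (a) and (b).** If a nonzero $c$ violates (N), then $(0,Y_c)$ is a flat direction on $O$. For $m=1$, condition (T) is immediate. If factor $j$ has its own contrasts, there is a matrix $\Lambda'$ with $\Lambda'D\chi=0$ and $\Lambda'D\varphi(a)$ injective. Applying $\Lambda'$ to (4) shows that every $\xi_z$ is constant.

**Case (c).** Let $z\in Z_a$. The inclusion $z\in E_a\oplus\operatorname{im}D\chi(b)$ is the vanishing of analytic minors, so it extends from $V$ to $B$. Let $z^\perp$ be the component of $z$ orthogonal to $E_a$. At a maximizer $b$ of $\langle z^\perp,\chi(b)\rangle$, the vector $z^\perp$ is also orthogonal to $\operatorname{im}D\chi(b)$. Hence $\langle z^\perp,z\rangle=0$, so $z\in E_a$. Thus $Z_a=E_a$ and $C=\{0\}$, which gives both conditions.

**Independent derivative columns.** Write $\chi=\sum_k\chi_k$, let $T_k$ be the tangent space of factor $k$ at $b_0$, and work modulo $\operatorname{im}D\chi(b_0)$. The second derivatives define an injective linear map $\iota$ from $\bigoplus_k\operatorname{Sym}^2T_k$ into this quotient. The image $\overline E$ of $E_a$ in the quotient has dimension $m$. Differentiating (4) at $b_0$ in a direction $v\in T_k$ gives

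$$\iota\bigl(v\odot Y_{z,k}(b_0)\bigr)=-D\varphi(a)\,D_v\xi_z(b_0)\quad\text{in the quotient},\tag{9}$$

where $\odot$ denotes the symmetric product. If $z\in C$, then $\xi_z=0$, so (9) gives $Y_z(b_0)=0$ and $z=0$. This proves (N).

Suppose that $z\in Z_a$ and $Y_{z,k}(b_0)\ne0$. The space $T_k\odot Y_{z,k}(b_0)$ has dimension $m$. By (9), it equals $\iota^{-1}(\overline E)$, and $D\xi_z(b_0)$ is onto.

This space determines $k$. It also determines $Y_{z,k}(b_0)$ up to scale, because $Y'\odot Y'=v\odot Y$ with $Y'\ne0$ forces $Y'$ to be parallel to $Y$. The linear map $z\mapsto Y_z(b_0)$ therefore has rank at most one, and its kernel is $E_a$.

If $Z_a=E_a$, then (T) holds. Otherwise $Z_a=E_a\oplus\mathbb Rz_*$, with $D\xi_{z_*}(b_0)$ onto. Write $Pv=P_0v+\ell(v)z_*$, where $P_0$ takes values in $E_a$. Then

$$\operatorname{tr}\xi_P(b)=\text{const}+\ell(\xi_{z_*}(b)).$$

If this function is constant, then $\ell=0$, and so $\xi_P$ is constant. □

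### B.3 From a Box to a Whole Factor

Write the candidate space as $\widehat A\times\widehat B$ with $\widehat A=\widehat{\mathcal S}_{\pi(j)}$. Write $\Phi\circ G=\alpha(\widehat a)+\beta(\widehat b)$.

**Lemma 5.** *Assume (3) for $j$, together with (N) and (T). Fix $a_0\in O_j$, put $\widehat a_0=\sigma_j(a_0)$, and move a constant between $\alpha$ and $\beta$ so that $\alpha(\widehat a_0)=\varphi(a_0)$. Then there is a $C^2$ diffeomorphism $\rho:\widehat A\to A$ with $\rho(\widehat a_0)=a_0$ and $\alpha=\varphi\circ\rho$. Moreover, for some nonempty open $\widehat V\subseteq\widehat B$, the map $G$ sends $\widehat A\times\widehat V$ onto $A\times V\times\mathcal S_0$, with $G_j=\rho(\widehat a)$ there.*

*Proof.* **Step 1: Removing the factors outside $K$.** By (3),

$$G^{-1}(a_0,b,t)=(\widehat a_0,\theta(b,t))\qquad(b\in V,\ t\in\mathcal S_0).$$

The map $\theta$ is an injective immersion between manifolds of equal dimension, so it is a diffeomorphism onto an open set $\widehat V$. Each $\theta(\{b\}\times\mathcal S_0)$ is closed in $\widehat B$, because $G$ is a homeomorphism. Also $\beta(\theta(b,t))=\chi(b)$.

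The value of $\Phi$ at $G(\widehat a,\theta(b,t))$ is thus $\alpha(\widehat a)+\chi(b)$, which does not depend on $t$. Since $\Phi$ is locally injective on $A\times B$ and $\mathcal S_0$ is connected,

$$G(\widehat a,\theta(b,t))=(\Gamma(\widehat a,b),\,\gamma_{\widehat a,b}(t)).$$

The Jacobian of this map is block triangular, so $\Gamma$ and each $\gamma_{\widehat a,b}$ are local diffeomorphisms. The image of $\gamma_{\widehat a,b}$ is open and closed, and hence equals $\mathcal S_0$.

It follows that $\Gamma$ is injective. Since $G$ matches the reference laws, it also follows that $\Gamma^*(\mu_A\otimes\mu_B)$ is the product of $\widehat\mu_{\pi(j)}$ and a measure on $V$.

**Step 2: Initial conditions.** We have $\Gamma(\widehat a_0,b)=(a_0,b)$. By (3), $\sigma_j(\Gamma_A(\widehat a,b))=\widehat a$ for $\widehat a$ near $\widehat a_0$. Therefore

$$Q:=D_{\widehat a}\Gamma_A(\widehat a_0,b)=D\sigma_j(a_0)^{-1}$$

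does not depend on $b$.

At $(\widehat a_0,b)$, the derivative of $\Gamma$ is block triangular with diagonal blocks $Q$ and the identity. The measure on $V$ in Step 1 is therefore a constant multiple of $\mu_B$, which gives (6). Differentiating the first identity in (6) shows that $D\alpha(\widehat a_0)-D\varphi(a_0)Q$ takes values in every $\operatorname{im}D\chi(b)$, and hence in $C$. This gives (7).

**Step 3: Continuation.** Lemma 3 gives $\Gamma=(\rho,\mathrm{id})$, where $\rho$ is an injective local diffeomorphism. The set

$$\rho(\widehat A)\times\{b\}\times\mathcal S_0=G\bigl(\widehat A\times\theta(\{b\}\times\mathcal S_0)\bigr)$$

is closed. Thus $\rho(\widehat A)$ is open and closed in $A$, and $\rho$ is onto. □

### B.4 Proof of Theorem 1

Lemmas 1 and 2 give (3) for $I=I_*$. Lemma 1 also shows that $\Phi\circ G=\Lambda\widehat\Psi_A$ is additive everywhere. Fix $j\in I_*$ and apply Lemmas 4 and 5. It remains to remove the restriction $\widehat b\in\widehat V$.

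**Step 1: A law with exponential moments.** Each coordinate of $\Psi_A$ satisfies $\mathbb E_\mu e^{\Psi_{A,r}}=1$. By convexity, $\mathbb E_\mu e^{\lambda^\top\Psi_A}\le1$ on the simplex $\{\lambda\ge0,\ \sum_r\lambda_r\le1\}$.

Choose an interior point $\lambda_0$ and let $\mu^*\propto e^{\lambda_0^\top\Psi_A}\mu$. Both $\mu^*$ and its pullback $\widehat\mu^*$ by $G$ are product probability laws with positive densities. Under $\mu^*$, the moment generating function of $\Phi$ is finite near zero.

**Step 2: Cancellation.** By Lemma 5, every Borel set $N\subseteq\widehat A$ satisfies

$$\widehat\mu^*_{\widehat A}(N)\,\widehat\mu^*_{\widehat B}(\widehat V)=\mu^*_A(\rho(N))\,\mu^*_B(V).$$

Taking $N=\widehat A$ shows that the second factors agree. Hence $\rho$ carries $\widehat\mu^*_{\widehat A}$ to $\mu^*_A$.

Let $\widehat S\sim\widehat\mu^*$ and $S=G(\widehat S)$. Then

$$\alpha(\widehat S_{\widehat A})+\beta(\widehat S_{\widehat B})=\varphi(S_A)+\chi(S_B).$$

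The summands on each side are independent, and the first summands have the same law. Dividing moment generating functions shows that $\beta(\widehat S_{\widehat B})$ and $\chi(S_B)$ have the same law.

**Step 3: Global correspondence.** The set $\chi(B)$ is $\sigma$-compact, hence Borel. By Step 2, almost every $\widehat b$ satisfies $\beta(\widehat b)=\chi(b)$ for some $b\in B$. For such a pair and every $\widehat a$,

$$\Phi(G(\widehat a,\widehat b))=\Phi(\rho(\widehat a),b).$$

Injectivity of $\Phi$ gives $G_K(\widehat a,\widehat b)=(\rho(\widehat a),b)$. These values of $\widehat b$ are dense. By continuity, $G_j=\rho(\widehat a)$ everywhere, and $G_{K\setminus\{j\}}$ does not depend on $\widehat a$. □

### B.5 Proof of Theorem 2

Take $\Phi=\Psi$, which is an immersion on $\mathcal S_K$. Since every sample is labeled, $\Phi\circ G$ is additive everywhere. The columns of $W$ outside $K$ vanish. Full column rank of $W_K$ is an open condition, so (2) holds with $I=K$ on some $O\times\mathcal S_0$.

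Fix $s^0$ in this set. Lemmas 2, 4 and 5 give, for every $j\in K$, a diffeomorphism $\rho_j$ with

$$\widehat\psi_{\pi(j)}=\psi_j\circ\rho_j+\text{const},\qquad \rho_j(\sigma_j(s_j^0))=s_j^0.$$

By (3), the candidate factors in $\pi(K)$ are constant on $G^{-1}(\{s^0_K\}\times\mathcal S_0)$. The projection of this set to the remaining candidate factors is closed, and it is open by equality of dimensions. It is therefore their whole product. Since $\widehat\Psi$ is constant on this set, the remaining candidate signatures are constant.

Consequently, $\Psi(G_K(\widehat s))$ and $\Psi((\rho_j(\widehat s_{\pi(j)}))_{j\in K})$ differ by a constant. Their arguments agree at $G^{-1}(s^0)$, so the constant is zero. Uniqueness of lifts gives (1).

Finally, $\widehat\eta_\tau=\eta_\tau\circ G$, and additive decompositions are unique up to constants. Hence $\widehat I_\tau=\pi(I_\tau)$. □

### B.6 Proof of Proposition 1

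Suppose that $Y$ is a flat direction with $D\Phi\,Y=z\ne0$. By analyticity and connectedness, $z\in\operatorname{im}D\Phi$ everywhere. Thus $Y$ extends to an analytic field on $\mathcal S_K$, and $Y(\operatorname{div}Y)=0$ everywhere.

The flow $f_t$ of $Y$ satisfies $\Phi\circ f_t=\Phi+tz$, so it is complete by properness. Its Jacobian with respect to $\mu_K$ is $e^{t\operatorname{div}Y}$. For a nonempty relatively compact open set $N$,

$$\mu_K(f_tN)+\mu_K(f_{-t}N)=\int_N2\cosh(t\operatorname{div}Y)\,d\mu_K\ge2\mu_K(N)>0.$$

For large $t_0$, the sets $f_{nt_0}N$ with $n\in\mathbb Z$ are disjoint, because their images under $\Phi$ are. This contradicts finiteness of $\mu_K$. □

## C COMPARISON WITH PRIOR RESULTS AND CONSTRUCTIONS

### C.1 Relation to Prior Identifiability Results

| Approach | Source of the global conclusion | Relation to this paper |
|---|---|---|
| Hyvärinen et al. (2019); TCI | Second-order rank everywhere or on a dense set | Theorem 2 needs it at one point, given first-order rank and unmodulated nuisance factors. |
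| Khemakhem et al. (2020) | Candidate priors in exponential families of fixed order | Our candidate priors are nonparametric. |
| Lachapelle et al. (2023); Matthes et al. (2026) | Local disentanglement throughout the support. The former also extrapolate to its Cartesian-product extension. | A box is its own Cartesian-product extension, and Theorem 1 goes beyond it. |
| Buchholz et al. (2022); Manring & Huang (2026) | Rigid or analytic classes of mixing maps | Our decoders are arbitrary proper $C^2$ embeddings. |
| Yi et al. (2026) | Transport of contrasts to unseen attribute values | We extend identification to unlabeled latent states. |

The constructions below use classical tools: decomposition of probability laws (Linnik & Ostrovskii, 1977), triangular transport (Rosenblatt, 1952), and radius-dependent rotations (Hyvärinen & Pajunen, 1999).

### C.2 Proof of Theorem 3

Let $|\nabla\log p|\le\ell$, fix a unit vector $v$, and put $w_*=2e^{\ell M}$. Choose a point $t_0\in(0,1)^m$ with a neighborhood that misses the projection of $\Omega$. Let $\zeta:(0,1)^m\to[0,M]$ be smooth, with maximum $M$ and with support in the cube of side $2\delta$ centered at $t_0$. We take $\delta$ small below.

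**Step 1: Splitting the law of factor $j$.** For uniform $T$, the law of $\zeta(T)v$ is $\kappa=(1-\epsilon)\delta_0+\epsilon\kappa'$. Here $\delta_0$ is the point mass at zero, $\epsilon\le(2\delta)^m$, and $\kappa'$ is a probability law on $[0,M]v$. Define

$$\widehat p=\frac1{1-\epsilon}\sum_{n\ge0}\Bigl(-\frac{\epsilon}{1-\epsilon}\Bigr)^n\,(\kappa')^{*n}*p .$$

We have $(\kappa')^{*n}*p\le e^{n\ell M}p$. The first two derivatives obey the same bound up to a constant. Take $\delta$ so small that $\epsilon e^{\ell M}/(1-\epsilon)\le1/4$. Then the series converges in $L^1$ and locally in $C^2$, and

$$\widehat p*\kappa=p,\qquad \tfrac12p\le\widehat p\le2p.$$

In particular, $\widehat p$ is a positive $C^2$ probability density.

**Step 2: Restoring independence.** Let $\widehat S_j\sim\widehat p$ be independent of a uniform $\widehat S_k$. Then $S_j=\widehat S_j+\zeta(\widehat S_k)v$ has density $p$. Given $S_j=s$, the density of $\widehat S_k$ is

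$$w(s,t)=\frac{\widehat p(s-\zeta(t)v)}{p(s)}\in[w_*^{-1},w_*].$$

Let $H_i(s,t)$ be the conditional distribution function of $t_i$ given $t_1,\dots,t_{i-1}$ under $w(s,\cdot)$. The map $H$ is jointly $C^2$. For each $s$, the triangular map $H(s,\cdot)$ is a diffeomorphism of the cube that carries $w(s,\cdot)$ to the uniform law.

Define $G$ by

$$s_j=\widehat s_j+\zeta(\widehat s_k)v,\qquad s_k=H(s_j,\widehat s_k),$$

leaving all other factors unchanged. This $C^2$ diffeomorphism carries a product law to $\mu$.

**Step 3: Keeping the mixing outside the labeled region.** Each conditional density used to define $H$ is at most $w_*^2$, and it is constant outside an interval of length $2\delta$. Its $L^1$ distance from the uniform density is at most $2\delta w_*^2$ on that interval. Since both densities integrate to one, the same bound holds outside the interval. Hence

$$\|H(s,t)-t\|_\infty\le4\delta w_*^2\qquad\text{for all }s,t.$$

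For small $\delta$, every state with $\zeta(\widehat s_k)\ne0$ is therefore mapped outside $\Omega$.

**Step 4: Matching all observations.** Set $\widehat F=F\circ G$ and $\widehat e=e\circ G$, and pull back each environment law by $G$. The tilt of factor $j$ becomes

$$e^{\lambda(u)^\top\widehat s_j}\;e^{\lambda(u)^\top v\,\zeta(\widehat s_k)}.$$

Factor $k$ has no tilt, and the other factors are unchanged. Thus every candidate environment law factorizes.

Keep the true task functions. On $G^{-1}(\Omega)$, the map $G$ changes only factor $k$, which no task uses. All labeled responses therefore have the correct law, and the alternative is admissible and equivalent.

The component $G_j$ depends on both $\widehat s_j$ and $\widehat s_k$. Moving $\widehat s_k$ from a zero of $\zeta$ to a maximizer shifts $S_j$ by $Mv$. □

### C.3 Proof of Proposition 2

**(i)** Let $G$ rotate $(s_1,s_2)$ through the angle $\vartheta(s_1^2+s_2^2)$, where $\vartheta$ is a small nonzero smooth function with compact support in $(r_1,r_2)$. This diffeomorphism preserves area and radius, so it preserves every environment law. It is the identity on $\Omega$. The model with decoder $F\circ G$ and unchanged priors, tasks and labeling function is therefore equivalent. However, $G_1$ depends on both coordinates.

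**(ii)** Choose smooth functions $f,g$ that vanish on $[-1,\infty)$ and equal $x^2,x^3$, respectively, on $(-\infty,-2]$. Put

$$\Psi(x,y)=(y,\ x+\cos y,\ f(x),\ g(x)).$$

The first two coordinates make $\Psi$ an injective immersion. For $x<-2$, we have $f'g''-f''g'=6x^2\ne0$. Hence $\operatorname{rank}W=4$ whenever $x<-2$ and $\cos y\ne0$.

Let $\zeta$ be a nonzero smooth function supported in $(0,1)$ with small $C^1$ norm, and define

$$G(x,y)=\bigl(x+\cos y-\cos(y+\zeta(x)),\ \ y+\zeta(x)\bigr).$$

Since $\sup\|DG-I\|<1$, the map $G$ is a diffeomorphism. Wherever $\zeta(x)\ne0$, both $x$ and $G_1(x,y)$ exceed $-1$. Therefore

$$\Psi(G(x,y))=(y+\zeta(x),\ x+\cos y,\ f(x),\ g(x)),$$

which is additive, although $G_2$ depends on both coordinates. □
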